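\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\RePart}{Re}
\DeclareMathOperator{\ImPart}{Im}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
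\newcommand{\sN}{\mathsf N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tcov}{t_{\rm cov}}
\newcommand{\Reff}{R_{\rm eff}}

\title{The Cost of Charge Superselection\\ in Learning Local Fermionic Lindbladians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without a phase reference, an experiment cannot superpose different particle numbers. We determine what this costs when learning a finite-range, $k$-mode-local fermionic Lindbladian from short-time samples, on a known connected bounded-degree graph with $m$ modes. If only parity must be preserved, $\widetilde\cO(\eps^{-2}\log m)$ samples are known to suffice for entrywise error $\eps$. Number conservation changes both factors. For $U(1)$-covariant generators, including dissipative Fermi--Hubbard models, the optimal sample count with local preparations and no external modes is $\Theta(\eps^{-2}\tcov/m)$, where $\tcov$ is the cover time of the random walk on the graph. The size dependence is therefore $m$ on a chain, $\log^2m$ in two dimensions, and $\log m$ in higher dimensions. For generators that may contain pairing terms, the optimal precision dependence is $\eps^{-(4k-2)}$ for $k\ge2$, up to logarithms. This lower bound allows adaptivity, ancillary modes, and arbitrary number-conserving control. We also show that, on sufficiently large graphs, number-conserving experiments miss exactly one parameter: a uniform chemical potential if the generator is covariant, and a global pairing phase otherwise.
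\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Motivation and related work}

A superselection rule restricts the probes available for learning a fermionic system. M\"obus, Stilck Fran\c ca, and Rouz\'e \cite{MSR} showed that the parity rule is essentially free for finite-range Lindbladians. By attaching calibrated internal markers to odd probes, they recover all coefficients from $\widetilde\cO(\eps^{-2}\log m)$ samples, as one can for qubits. Their protocol uses pairing rotations, which superpose different particle numbers. The native controls of an optical lattice are tunneling, spin rotations, and local potentials, and all of them conserve the number of atoms. A pairing rotation requires an additional system that serves as a phase reference \cite{AS,BRS}. We ask: \emph{how many samples is this reference worth?}

The authors of \cite{MSR} observe in their Remark~5.2 that number-conserving experiments can miss a uniform chemical potential, and they leave open which coefficients remain learnable. To our knowledge, the cost of learning the visible coefficients has not been considered. One might expect a constant overhead, as for parity. We show that the dependence on the system size can rise from logarithmic to linear, and that the precision exponent can grow with the locality. Our protocols also settle the identifiability question for finite-range models.

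For qubits, local Lindbladians can be learned with inverse-square precision dependence and logarithmic size dependence \cite{SF,MBSR,Arad,LTW}. Gauge freedom caused by preparation and measurement noise is studied in \cite{FST}. Protocols for Hubbard Hamiltonians and fermionic linear optics under parity superselection appear in \cite{NLY,MH,CZ}, and \cite{KWTY} uses particle-number symmetry to estimate correlations of states. The closest work is \cite{MSR}. We use its model, its local inversion, and its idea of calibrating markers in pairs.

Two classical problems underlie our rates. The first is estimation from noisy differences on a graph, where the best linear estimator has variance equal to an effective resistance \cite{BH}. Ding, Lee, and Peres \cite{DLP} relate the resistance metric to the Gaussian free field and the cover time. The second is multi-reference alignment, in which each copy of a signal carries an unknown shift. Bandeira, Niles-Weed, and Rigollet \cite{BNR} showed that signals with $k$ frequencies can require moments of order $2k-1$, and our hard pairing instance adapts their moment-matching argument. Our contribution is to show that these problems govern the quantum task, by constructing protocols for all interacting generators and proving lower bounds against all allowed experiments. We also borrow fixed-time series inversion \cite{HKT,LTW}, chaining of robust mean estimators \cite{BM}, and classical simulation of noisy channels \cite{DKG}.

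\subsection{Charge-superselected physical models}

The restriction applies to the experimenter. The unknown dynamics may exchange particles with its environment. If the Hamiltonian conserves particle number and each jump changes it by a definite amount, the generator is $U(1)$ covariant. Our main example is the Fermi--Hubbard model with site-dependent hopping, interactions, and potentials, subject to loss, injection, dephasing, pair loss, and incoherent hopping. Coupling to a superconductor or a condensate breaks covariance. It produces Hamiltonian terms such as $a_xa_y+a_y^\dagger a_x^\dagger$ and jumps such as $a_x+a_y^\dagger$. We call all noncovariant contributions \emph{pairing terms}.

\section{Main results}

\paragraph{Assumptions and access.}
The generator is a sum of parity-covariant terms on at most $k$ modes and of range at most $r$. The mode graph is known, connected, of bounded degree, and larger than a fixed constant. Each sample uses a fresh system for a bounded time, and only classical information passes between samples. Error is measured entrywise in the canonical coefficients, modulo a uniform chemical potential and a global phase. In this summary the interaction strength, locality, range, and degree are fixed, and the success probability is $2/3$.

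\paragraph{Covariant generators and the cover time.}
Suppose the evolution is uninterrupted and the input conserves particle number within blocks of bounded diameter. Theorem~\ref{thm:cover} shows that the optimal number of samples is
\[
 N=\Theta\!\left(\eps^{-2}\,\frac{\tcov}{m}\right),
\]
where $\tcov$ is the expected time for a simple random walk to visit every mode, from the worst starting point. No logarithmic factors are hidden. The protocol needs only occupation states, two layers of bounded-range beam splitters, and occupation readout. The lower bound allows adaptive choices and arbitrary measurements. On a chain, local number-conserving learning thus takes $\Theta(m)$ samples at fixed accuracy, whereas local pairing rotations reduce this to $\cO(\log m)$ \cite[Theorem~6.5]{MSR}.

\paragraph{Pairing terms without a phase reference.}
Put $D=\max\{2,2k-1\}$. Theorem~\ref{thm:pairing} learns every generator, covariant or not, from
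\[
 N=\eps^{-2D}\operatorname{polylog}(1/\eps)+\eps^{-4}\operatorname{polylog}(m/\eps)
\]
samples. The protocol is adaptive and uses no external modes. It interrupts each sample at most $D-1$ times, and its two-mode operations may be nonlocal. Conversely, every number-conserving protocol needs $\Omega(\eps^{-2D})$ samples. For two-mode terms the optimal exponent is therefore six, compared with two under parity superselection.

\paragraph{Consequences and method.}
Corollary~\ref{cor:ident} characterizes the pairs of generators that no number-conserving experiment distinguishes, without a genericity assumption. Remark~\ref{rem:interrupt} shows that this requires interruptions in general.

The difference from parity is visible in the marker equations. Two Majorana markers respond with the sum $b_x+b_y$ of their rates, so three markers determine each rate \cite{MSR}. Two oppositely charged markers respond with $b_x+\overline{b_y}$. This reveals only differences of the imaginary parts, which must then be integrated across the graph. Pairing terms give no first-order response at all. We measure charge-balanced products of them by storing intermediate results in spare modes of the system.

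\section{Preliminaries}

\subsection{Generators, gauge freedom, and access}

The modes are the vertices of a known connected graph $([m],E)$ of degree at most $\Delta$. Write $a_x$ for the annihilation operators, $n_x=a_x^\dagger a_x$, and $\sN=\sum_xn_x$. The support of an operator always refers to fermionic modes. Fix $k,r\ge1$. A nonempty mode set is \emph{admissible} if it has at most $k$ elements and diameter at most $r$. We write $B_r(S)$ for the $r$-neighborhood of $S$.

Constants $c,C$, asymptotic notation, and the word ``bounded'' allow dependence on $k,r,\Delta$ only. We assume throughout that $m\ge m_0(k,r,\Delta)$. A ball of radius $\ell$ contains at least $\min\{m,\ell+1\}$ modes. Within bounded distance of any mode, we can therefore greedily choose boundedly many \emph{spare modes}, at distance greater than $r$ from one another and from a given set of bounded size.

As in \cite{MSR}, let $\mathfrak L$ be the class of generators $\cL=\sum_e\cL_e$, summed over admissible sets, with
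\[
 \max_x\sum_{e\ni x}\|\cL_e^\dagger\|_{2\to2}\le\bar\alpha .
\]
Here $\cL_e$ is a Lindbladian supported on $e$, its Hamiltonian is even, and each of its jumps is even or odd. The bound $\bar\alpha$ is known. In terms of the nonidentity Hermitian Majorana monomials $\Gamma_A$, there is a unique expansion
\[
 \cL(\rho)=-i\sum_Ah_A[\Gamma_A,\rho]+\sum_{A,B}G_{A,B}\Bigl(\Gamma_A\rho\Gamma_B-\tfrac12\{\Gamma_B\Gamma_A,\rho\}\Bigr).
\]
The \emph{canonical coefficients} $(h,G)$ have admissible supports and are $\cO(\bar\alpha)$ \cite[Lemma~3.2]{MSR}. Only even $\Gamma_A$ occur in the first sum, and only pairs of equal parity occur in the second. In all proofs we rescale time so that $\bar\alpha=1$.

Let $\cU_\phi(X)=e^{i\phi\sN}Xe^{-i\phi\sN}$ and define the gauge transformations
\[
 \cL^{\phi,\theta}:=\cU_\phi\,\cL\,\cU_{-\phi}-i\theta[\sN,\cdot\,].
\]
The covariant subclass $\mathfrak L_{U(1)}$ consists of the generators commuting with every $\cU_\phi$. A protocol \emph{learns a class to accuracy $\eps$} if, for every $\cL$ in the class, its output is with probability at least $2/3$ entrywise $\eps$-close to the coefficients of some $\cL^{\phi,\theta}$.

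\begin{definition}[Number-conserving access]\label{def:access}
In a \emph{number-conserving protocol}, each sample starts from a fresh state commuting with $\sN$ and evolves under $\cL$ for a total time at most $T=(4k\bar\alpha)^{-1}$. It may be interrupted finitely often by instruments whose Kraus operators commute with $\sN$. The final effects commute with $\sN$. All choices may depend on earlier outcomes, but only classical information is kept between samples. There are no external modes unless stated otherwise.

The protocol is \emph{$R$-local} if there are no interruptions and, in each sample, the modes can be partitioned into blocks of diameter at most $R$ such that the input commutes with the particle number of every block.
\end{definition}

\subsection{Charge basis and graded generator}

Let $\tau=2^{-m}\tr$ and $\langle X,Y\rangle=\tau(X^\dagger Y)$. Put $Z_x=1-2n_x$ and $c_x=\sqrt2\,a_x$. A \emph{word} is an ordered product with one letter from $\{1,Z_x,c_x,c_x^\dagger\}$ for each mode. Words form an orthonormal basis. Define their charges by $[n_x,W]=q_x(W)W$ and $q(W)=\sum_xq_x(W)$. A word is \emph{neutral} if $q(W)=0$.

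For an operator $Y$ of parity $\pi(Y)\in\{0,1\}$, set
\[
 \cD(Y):=i\sum_Ah_A[\Gamma_A,Y]+\sum_{A,B}G_{A,B}\Bigl((-1)^{\pi(\Gamma_A)\pi(Y)}\Gamma_BY\Gamma_A-\tfrac12\{\Gamma_B\Gamma_A,Y\}\Bigr).
\]
This graded Heisenberg generator equals $\cL^\dagger$ on even operators and satisfies $\cD(Y^\dagger)=\cD(Y)^\dagger$. Let $\cD_e$ collect the coefficients with support exactly $e$. The anticommutation relations give
\begin{equation}\label{eq:local}
 \cD_e(1)=0,\qquad \cD_e(OYO')=O\,\cD_e(Y)\,O'\quad\text{for $O,O'$ supported outside $e$}.
\end{equation}
Suppose $Y$ has bounded norm and bounded support size. Each summand of $\cD^jY$ involves at most $C(j+1)$ modes, so at most $C(j+1)$ terms $\cD_e$ act on it. Hence
\begin{equation}\label{eq:growth}
 \|\cD^nY\|\le C^{n+1}n!\,.
\end{equation}

For words of equal parity write $z(X,Y)=\langle X,\cD Y\rangle$. We call this an \emph{entry} if the joint support of $X$ and $Y$ is admissible. Its \emph{weight} is the integer $w=(q(X)-q(Y))/2\in[-k,k]$. The corresponding entry of $\cL^{\phi,\theta}$ is
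\begin{equation}\label{eq:gauge}
 e^{2iw\phi}z(X,Y)+i\theta\,q(Y)\,\delta_{X,Y}.
\end{equation}
Up to a known sign, the complex conjugate of an entry is an entry with the same support and opposite weight.

\begin{lemma}[Local inversion \cite{MSR}]\label{lem:inversion}
For parity-covariant generators whose coefficients have admissible supports, each canonical coefficient with support $S$ is a fixed linear combination of entries supported in $B_r(S)$. The absolute values of the multipliers have bounded sum.
\end{lemma}

This is Theorem~4.5 of \cite{MSR} with the recursion that follows it, as used in the proof of their Theorem~6.5. Their dressed transfer entries are $\Lambda_{A,B}=\langle\Gamma_B,\cD\Gamma_A\rangle$. On each support, these differ from our entries by a unitary change of basis of bounded dimension. In particular, by \eqref{eq:gauge}, a generator is covariant exactly when its entries of nonzero weight vanish.

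By \eqref{eq:local}, $\cD$ obeys the Leibniz rule on factors more than $r$ apart. Also, $\tau$ factorizes over disjoint supports. If the pairs of words $X_l,Y_l$ are supported in sets at mutual distance greater than $r$, it follows that
\begin{equation}\label{eq:additive}
 \langle X_1\cdots X_p,\cD(Y_1\cdots Y_p)\rangle=\sum_lz(X_l,Y_l)\prod_{j\ne l}\delta_{X_j,Y_j}.
\end{equation}

\section{Number-conserving experiments and charged-marker calibration}

\subsection{Beam-splitter probes}

Put $\sigma_{xy}=a_x^\dagger a_y+a_y^\dagger a_x$ and $\sigma'_{xy}=-i(a_x^\dagger a_y-a_y^\dagger a_x)$. A \emph{probe} is a product of operators $Z_x$, $\sigma_{xy}$, $\sigma'_{xy}$ with disjoint supports. Since $c_x^\dagger c_y=\sigma_{xy}+i\sigma'_{xy}$, a neutral word on boundedly many modes is a bounded linear combination of probes.

A balanced beam splitter conjugates $n_x-n_y$ to $\sigma_{xy}$, and another conjugates it to $\sigma'_{xy}$. Two probes can thus be written $A=VfV^\dagger$ and $B=V'f'V'^\dagger$, where $V,V'$ are layers of beam splitters and $f,f'$ are functions of the occupations bounded by one. Draw a uniform string $\mathbf s\in\{0,1\}^m$ and prepare $V|\mathbf s\rangle$. Apply a channel $\Phi$, then $V'^\dagger$, and read the occupations $\mathbf s'$. Then
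\begin{equation}\label{eq:statistic}
 \E\,f(\mathbf s)f'(\mathbf s')=\tau\bigl(A\,\Phi^\dagger(B)\bigr).
\end{equation}
Pairs of probes in disjoint blocks can share one sample. Equation~\eqref{eq:statistic} then holds for each pair and for their products.

\subsection{Calibration}

Define the marker rate $b_x=z(c_x^\dagger,c_x^\dagger)$ and the marker frequency $\omega_x=\ImPart b_x$. Then $z(c_x,c_x)=\overline{b_x}$. Orient the edges arbitrarily. Let $\cV$ index the entries of weight zero and the edges, and define $u\in\mathbb C^{\cV}$ by
\begin{equation}\label{eq:u}
 u_{(X,Y)}:=z(X,Y)-i\delta_{X,Y}\sum_xq_x(Y)\omega_x,\qquad u_{(x,y)}:=\omega_x-\omega_y .
\end{equation}
Locate each index at one mode of its support. Each mode carries boundedly many indices, and $\|u\|_\infty\le C$.

\begin{lemma}[Charged-marker calibration]\label{lem:calibration}
For every $v\in\cV$ there are boundedly many probes $A_{v,a},B_{v,a}$, supported within bounded distance of $v$, and bounded numbers $\lambda_{v,a}$, such that
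\[
 u_v=\sum_a\lambda_{v,a}\,\tau(A_{v,a}\cD B_{v,a})\qquad\text{for all }\cL\in\mathfrak L .
\]
\end{lemma}

\begin{proof}
It suffices to express $u_v$ through matrix elements of $\cD$ between nearby neutral words. For modes more than $r$ apart, \eqref{eq:additive} gives the pair response
\begin{equation}\label{eq:pair}
 s_{xy}:=\langle c_x^\dagger c_y,\cD(c_x^\dagger c_y)\rangle=b_x+\overline{b_y}.
\end{equation}
For mutually separated $x,y,y'$, we obtain
\[
 2\RePart b_x=s_{xy}+s_{y'x}-s_{y'y},\qquad 2i(\omega_x-\omega_y)=s_{xy}-s_{yx}.
\]
Using spare modes, this expresses every $\RePart b_x$. It also expresses the frequency difference of any two nearby modes, by comparing both with one spare mode.

Now let $q(X)=q(Y)$. Choose $|q(Y)|$ spare modes $y_l$, and let $\Xi$ be the product of the $c_{y_l}$ or of the $c_{y_l}^\dagger$, whichever makes $Y\Xi$ neutral. By \eqref{eq:additive},
\[
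 \langle X\Xi,\cD(Y\Xi)\rangle=u_{(X,Y)}+\delta_{X,Y}\Bigl(\sum_l\RePart b_{y_l}+i\sum_xq_x(Y\Xi)\,\omega_x\Bigr).
\]
The charges in the last sum add to zero, so that sum is a bounded combination of nearby frequency differences.
\end{proof}

\subsection{Parallel sampling}

Define the responses at time $t$ by
\[
 g_v(t):=\sum_a\lambda_{v,a}\,\tau\bigl(A_{v,a}(e^{t\cD}-\mathrm{id})B_{v,a}\bigr).
\]
We will add estimates over the whole graph, so their correlations must be controlled. For complex vectors we write $\iota\cdot\xi=\sum_v\iota_v\xi_v$.

\begin{lemma}[Bounded covariance]\label{lem:covariance}
There is a constant $t_0\in(0,T]$ such that, for $t\le t_0$, boundedly many samples yield a random vector $\xi$ with $\E\xi=g(t)$ and $\Var(\iota\cdot\xi)\le C\|\iota\|_2^2$ for all $\iota\in\mathbb C^\cV$.
\end{lemma}

\begin{proof}
Assign to each $(v,a)$ a ball of bounded radius around $v$ containing its two probes. Color these balls with boundedly many colors so that balls of one color are disjoint, and take one sample per color. Let $\xi_v$ be the $\lambda$-weighted sum of the statistics \eqref{eq:statistic}, minus its known mean at $t=0$. It suffices to bound the operator norm of the covariance matrix of the statistics in one sample.

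Its diagonal is at most one. For two balls at distance $d\ge1$, with probes $A,B$ and $A',B'$, the covariance is
\[
 \tau\bigl(AA'e^{t\cD}(BB')\bigr)-\tau(Ae^{t\cD}B)\,\tau(A'e^{t\cD}B').
\]
Each application of $\cD$ extends a support by at most $r$. If $nr<d$, the Leibniz rule therefore gives $\cD^n(BB')=\sum_j\binom nj\cD^j(B)\cD^{n-j}(B')$, and the trace of each term against $AA'$ factorizes. The Taylor coefficients of order $n<d/r$ cancel. The others are at most $C^{n+1}$ by \eqref{eq:growth}. For small $t_0$, the covariance is thus at most $C(2\Delta)^{-d}$ in modulus. At most $C\Delta^d$ balls lie at distance $d$ from a given one, so the absolute row sums are bounded.
\end{proof}

\section{Learning covariant generators with local operations}

Estimating $g'(0)=u$ by interpolation leaves a bias that accumulates along paths. Suppressing it by raising the degree costs powers of $\log m$, which would obscure the dependence on the graph. We instead invert the response at one fixed time and estimate each term of the inverse series without bias.

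\subsection{Inversion at a fixed time}

The \emph{mass} of a polynomial is the sum of the moduli of its coefficients. Consider power series $P_v(y)=\sum_{n\ge1}P_{v,n}(y)$ for $v\in\cV$ and $y\in\mathbb C^\cV$, with $P_{v,n}$ homogeneous of degree $n$. We call $P$ a \emph{local series} if $P_{v,1}(y)=y_v$, and $P_{v,n}$ has mass at most $C^n$ and involves only indices within distance $C(n-1)$ of $v$.

\begin{lemma}[Gauge-invariant inversion]\label{lem:series}
There are local series $P$ and $Q$, independent of the generator, such that $g(t)=P(tu)$ and $tu=Q(g(t))$ for all $\cL\in\mathfrak L_{U(1)}$ and $0\le t\le c$.
\end{lemma}

\begin{proof}
Write $\cD=\cD^\circ+i[\sum_x\omega_xn_x,\cdot\,]$. The entries of $\cD^\circ$ of weight zero are coordinates of $u$, and its other entries vanish by covariance. By Lemma~\ref{lem:inversion}, each local term $\cD_e^\circ$ depends linearly on the coordinates of $u$ near $e$. Replace $\cD_e^\circ$ by the average of $\cU_\phi\cD_e^\circ\cU_{-\phi}$ over $\phi$. This preserves \eqref{eq:local} and the sum $\cD^\circ$. Now $\cD_e^\circ$ annihilates words disjoint from $e$. It maps any other word $W$ to boundedly many words $W'$ that have the same total charge and agree with $W$ outside $e$. The multipliers are linear forms in $u$ of bounded mass.

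The commutator contains the frequencies themselves, which are not coordinates of $u$. To handle it, attach to each neutral word $W$ in the expansion of $\cD^jB_{v,a}$ an edge flow $J$ with divergence $(q_x(W))_x$. Summation by parts gives
\[
 i\Bigl[\sum_x\omega_xn_x,W\Bigr]=i\Bigl(\sum_{(x,y)\in E}J_{xy}\,u_{(x,y)}\Bigr)W .
\]
The words in $B_{v,a}$ admit flows of bounded $\ell_1$ norm near $v$. Passing from $W$ to $W'$ redistributes charge inside $e$, so we update $J$ by adding boundedly many paths of length at most $r$. After $j$ steps, the support size of the word and $\|J\|_1$ are at most $C(j+1)$, and both supports lie within distance $C(j+1)$ of $v$. The next step thus multiplies the total mass by at most $C(j+1)$. It follows that $\tau(A_{v,a}\cD^nB_{v,a})/n!$ is a homogeneous polynomial in $u$ of degree $n$, mass at most $C^n$, and range at most $Cn$. These polynomials define $P_{v,n}$ for $n\ge2$. Lemma~\ref{lem:calibration} supplies the linear term.

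Define $Q$ degree by degree from $Q_v(y)=y_v-\sum_{j\ge2}P_{v,j}(Q(y))$. The mass of $Q_{v,n}$ is at most the $n$th coefficient of the scalar series solving $f(s)=s+\sum_{j\ge2}C^jf(s)^j$ with $f(0)=0$. This series is analytic near zero by the inverse function theorem, so its coefficients grow at most exponentially. A term of $Q_{v,n}$ arises by substituting polynomials of degrees $n_1+\dots+n_j=n$ into $P_{v,j}$. By induction its range is at most $C(j-1)+C\max_l(n_l-1)\le C(n-1)$. Thus $Q$ is a local series and $P\circ Q=\mathrm{id}$.

Formal series with linear part equal to the identity form a group under composition, so also $Q\circ P=\mathrm{id}$. The mass bounds make this composition absolutely convergent for $\|y\|_\infty\le c$, uniformly in $m$.
\end{proof}

\subsection{Estimating extended linear functionals}

\begin{proposition}[Linear functionals]\label{prop:linear}
Let $\cL\in\mathfrak L_{U(1)}$ and $M\ge C\log m$. One dataset of $\cO(M)$ samples has the following property. For each $\iota\in\mathbb C^\cV$ and each integer $1\le K\le M/4$, it yields an estimate of $\iota\cdot u$ with error at most $C\|\iota\|_2\sqrt{K/M}$, except with probability at most $e^{-K}$.
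\end{proposition}

\begin{proof}
Normalize $\|\iota\|_2=1$, and let $\varrho>0$ be a small constant chosen below. Fix a constant $t>0$ for which Lemmas~\ref{lem:covariance} and~\ref{lem:series} apply and $g=g(t)$ satisfies $\|g\|_\infty\le\varrho/2$. A \emph{batch} is an average of boundedly many vectors from Lemma~\ref{lem:covariance}. We take enough of them that a batch $\xi$ has covariance norm at most $\varrho^2/2$. Then $\E|\xi_v|^2\le\varrho^2$. The dataset consists of $M$ independent batches.

We first estimate one degree of the inverse series. Write $Q_{v,n}(y)=\sum_{\mathbf v}Q_{v,\mathbf v}\,y_{v_1}\cdots y_{v_n}$, with one ordering for each monomial. From $n$ distinct batches form
\[
 S_n=\sum_{v,\mathbf v}\iota_vQ_{v,\mathbf v}\,\xi^{(1)}_{v_1}\cdots\xi^{(n)}_{v_n}.
\]
By independence and Lemma~\ref{lem:series}, $\sum_n\E S_n=t\,\iota\cdot u$. The difference $S_n-\E S_n$ is the sum over $j\le n$ of the martingale increments $\beta^{(j)}\cdot(\xi^{(j)}-g)$, where
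\[
 \beta^{(j)}_{v'}=\sum_v\sum_{\mathbf v:\,v_j=v'}\iota_vQ_{v,\mathbf v}\prod_{l<j}\xi^{(l)}_{v_l}\prod_{l>j}g_{v_l}.
\]
Put $\Theta_{vv'}=\sum_{\mathbf v:\,v_j=v'}|Q_{v,\mathbf v}|$. Minkowski's inequality gives $\|\beta^{(j)}_{v'}\|_{L^2}\le\varrho^{n-1}\sum_v|\iota_v|\Theta_{vv'}$. The row sums of $\Theta$ are at most $C^n$. Its entries vanish beyond distance $Cn$, so its column sums are at most $C^n\Delta^{Cn}$. Its operator norm is therefore at most $C_1^n$, with $C_1$ independent of $\varrho$. Hence $\Var S_n\le n(C_1\varrho)^{2n}$. Choose $\varrho$ so that, for all $n$,
\[
 \Var S_n\le e^{-12n},\qquad |Q_{v,n}(g)|\le e^{-6n}.
\]

Next we amplify the success probability. For $n\le M/4$, put $L=\lceil K/n\rceil$, so that $\max\{K,n\}\le nL\le\min\{nK,M/2\}$. Split the batches into $L$ groups, each giving at least $M/(2nK)$ independent copies of $S_n$. By Chebyshev's inequality, a group mean has error greater than $2^{-n}\sqrt{K/M}$ with probability at most $2n4^ne^{-12n}\le e^{-8n}$. The probability that this happens for at least half of the groups is at most
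\[
 2^Le^{-4nL}\le e^{-3nL}\le e^{-K-2n}.
\]
Take the medians of the real and imaginary parts of the group means, and sum over $n\le M/4$. The total error is at most $\sqrt{2K/M}$, except with probability at most $e^{-K}$. The omitted degrees contribute at most $\|\iota\|_1\sum_{n>M/4}e^{-6n}\le C\sqrt m\,e^{-M}\le M^{-1/2}$. Dividing by $t$ completes the proof.
\end{proof}

\subsection{Learning guarantees and lattice examples}

Give every edge unit resistance. The effective resistance $\Reff(x,y)$ is the least value of $\|J\|_2^2$ over unit flows $J$ from $x$ to $y$. With diameters measured in the metric $\sqrt{\Reff}$, define
\[
 \gamma_2=\inf\max_x\sum_{j\ge0}2^{j/2}\diam\mathcal A_j(x).
\]
The infimum is over successively refined partitions $\mathcal A_j$ of the modes with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, and $\mathcal A_j(x)$ is the cell containing $x$. Let $\eta$ be the Gaussian free field pinned at a mode $o$. It has $\eta_o=0$ and density proportional to $\exp(-\frac12\|\nabla\eta\|_2^2)$, where $\nabla\eta$ lists the edge differences. Ding, Lee, and Peres \cite[Theorems~1.1 and~1.2]{DLP} prove that, up to universal constants,
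\begin{equation}\label{eq:dlp}
 \tcov/|E|\asymp\gamma_2^2\asymp\bigl(\E\max_x\eta_x\bigr)^2 .
\end{equation}
In our setting $|E|=\Theta(m)$.

\begin{theorem}[Cover-time law]\label{thm:cover}
There is a range $R_0=R_0(k,r,\Delta)$ such that the following hold.
\begin{enumerate}
\item[(i)] For $0<\eps\le\bar\alpha$, a nonadaptive $R_0$-local protocol learns $\mathfrak L_{U(1)}$ to accuracy $\eps$ from
\[
 N=\cO\!\left(\frac{\bar\alpha^2}{\eps^2}\,\frac{\tcov}{m}\right)
\]
samples. It uses occupation states, a single evolution time, one layer of beam splitters of range at most $R_0$ before and after the evolution, and occupation readout.
\item[(ii)] For every fixed $R\ge1$ and $0<\eps\le c\bar\alpha$, every $R$-local protocol that learns $\mathfrak L_{U(1)}$ to accuracy $\eps$ uses $\Omega_R(\bar\alpha^2\eps^{-2}\tcov/m)$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix~\ref{app:cover}. For (i), let $j_*$ be the least integer with $2^{2^{j_*}}\ge m$. Any partition allowed at level $j_*-1$ has a cell with two modes, and distinct modes have $\Reff\ge1/\Delta$. Thus $\gamma_2^2\ge c\log m$. Collect the data of Proposition~\ref{prop:linear} with $M=\lceil C\gamma_2^2\eps^{-2}\rceil$.

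First apply the proposition to the coordinate vectors, with $K=\lceil\log(10|\cV|)\rceil$. With probability at least $9/10$, all coordinates of $u$ are estimated to error $\cO(\eps)$.

Next we integrate the frequency differences. Choose partitions attaining $\gamma_2$ within a factor of two. For $j<j_*$, fix one representative in each cell and let $\pi_j(x)$ represent $\mathcal A_j(x)$. Put $\pi_{j_*}(x)=x$ and $o=\pi_0(x)$. At level $1\le j\le j_*$ there are at most $2^{2^j}$ distinct links $(\pi_j(x),\pi_{j-1}(x))$. For each link, let $\iota$ be the unit flow of least energy between its ends, placed on the edge coordinates of $\cV$. Then
\[
 \iota\cdot u=\omega_{\pi_j(x)}-\omega_{\pi_{j-1}(x)},\qquad\|\iota\|_2\le\diam\mathcal A_{j-1}(x).
\]
Estimate this difference with $K=2^{j+1}\le4\log_2m$. The total failure probability over all links is at most $\sum_{j\ge1}(2/e^2)^{2^j}<1/10$. Summing the links from $x$ to $o$ estimates $\omega_x-\omega_o$ with error at most
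\[
 \frac C{\sqrt M}\sum_{j\ge1}2^{j/2}\diam\mathcal A_{j-1}(x)\le\frac{C\gamma_2}{\sqrt M}=\cO(\eps),
\]
simultaneously for all $x$.

By \eqref{eq:gauge} and \eqref{eq:u}, we now know every entry of $\cL^{0,-\omega_o}$ to error $\cO(\eps)$. Lemma~\ref{lem:inversion} gives its canonical coefficients to the same order. Rescale $\eps$ by a constant and use \eqref{eq:dlp}.
\end{proof}

\begin{example}[Hubbard lattices]
The periodic cubic lattice with $m$ vertices has cover time $\Theta(m^2)$ in one dimension, $\Theta(m\log^2m)$ in two, and $\Theta(m\log m)$ in each fixed higher dimension \cite[Chapter~11]{LP}. The Fermi--Hubbard mode graph has two copies of this lattice joined at each site, with $k=2$ and $r=1$. Doubling the lattice changes resistances between distinct sites, and $\gamma_2$, by bounded factors. At fixed strength, the optimal sample counts are therefore
\[
 \Theta(\eps^{-2}m),\qquad\Theta(\eps^{-2}\log^2m),\qquad\Theta(\eps^{-2}\log m),
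\]
respectively. The hard instances contain only onsite potentials and dephasing, so these rates also hold within the dissipative Hubbard family.
\end{example}

\section{Learning pairing terms without a phase reference}

We now allow all of $\mathfrak L$. Recall that $D=\max\{2,2k-1\}$. A product of entries is \emph{balanced} if their weights are nonzero and sum to zero. Such products are gauge invariant by \eqref{eq:gauge}.

\subsection{Measuring balanced products}

\begin{proposition}[Products from spare registers]\label{prop:products}
Consider a list of $L$ quantities, each of which is a coordinate $u_v$, a pair response $s_{xy}$, or a balanced product of at most $D$ entries. Suppose each mode occurs in boundedly many of them. For $0<\nu\le1$, all can be estimated to error $\nu$, with failure probability at most $1/12$, from
\[
 C\nu^{-2}\log^C(2/\nu)\log(2L)
\]
number-conserving samples with at most $D-1$ interruptions each.
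\end{proposition}

\begin{proof}
We first treat one balanced product $\prod_{l=1}^pz(X_l,Y_l)$. Let the factors have supports $S_l$ and weights $w_l$, and put $U_l=B_r(S_l)$. These sets may overlap. Choose disjoint registers $\Lambda_0,\dots,\Lambda_p$ of spare modes near $S_1$, at distance greater than $r$ from $\bigcup_lU_l$, with $|\Lambda_0|=kp$ and $|\Lambda_l|=|U_l|$ for $l\ge1$. Let $\cS_l$ be conjugation by the fermionic swaps exchanging $U_l$ with $\Lambda_l$. Since $\sum_lq(X_l)=\sum_lq(Y_l)$, one word $\Xi$ on $\Lambda_0$ makes both
\[
 X=\cS_1(X_1)\cdots\cS_p(X_p)\,\Xi,\qquad Y=\cS_1(Y_1)\cdots\cS_p(Y_p)\,\Xi
\]
neutral. Draw independent uniform angles $\phi_l$, and let $\cR_l$ be conjugation by $\exp(i\phi_l\sum_{x\in U_l}n_x)$. Set $\cE_l=\cS_l\cR_l\cD\cR_l^{-1}\cS_l$ and
\begin{equation}\label{eq:F}
 F(t_1,\dots,t_p)=\E\Bigl[e^{-2i\sum_lw_l\phi_l}\,\bigl\langle X,e^{t_1\cE_1}\cdots e^{t_p\cE_p}Y\bigr\rangle\Bigr].
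\end{equation}
On even operators, the product of exponentials is the Heisenberg evolution of a number-conserving experiment with $p-1$ interruptions. By \eqref{eq:statistic}, boundedly many samples give a bounded unbiased estimate of $F$. We claim that
\begin{equation}\label{eq:product}
 \partial_1\cdots\partial_pF(0)=\prod_lz(X_l,Y_l).
\end{equation}

The derivative equals $\langle X,\bar\cE_1\cdots\bar\cE_pY\rangle$, where $\bar\cE_l=\E[e^{-2iw_l\phi_l}\cE_l]$. Apply $\bar\cE_l$ to $O\,\cS_l(Y_l)\,O'$, with $O,O'$ supported on the other registers. The first swap gives $OY_lO'$. A term $\cD_e$ disjoint from $U_l$ commutes with $\cR_l$ and averages to zero, because $w_l\ne0$. This removes the unknown dynamics of the registers. A term meeting $U_l$ misses all registers, so by \eqref{eq:local} it gives $O\cD_e(Y_l)O'$. This vanishes unless $e$ meets $S_l$, in which case $e\subseteq U_l$. The average over $\phi_l$ keeps the part $Y_l'$ of $\cD Y_l$ with charge $q(X_l)$. Swapping back yields $O\,\cS_l(Y_l')\,O'$. After all $p$ steps, the overlap with $X$ factorizes over the registers into $\prod_l\langle X_l,Y_l'\rangle$. This proves \eqref{eq:product}.

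The quantities $u_v$ and $s_{xy}$ are first derivatives of uninterrupted experiments, by Lemma~\ref{lem:calibration} and \eqref{eq:pair}. Every experiment uses only modes within bounded distance of its own supports. The list therefore splits into boundedly many classes, each having a common $p$ and pairwise disjoint sets of used modes. Run each class in parallel. The operators in the preceding calculation never leave the modes of their own experiment, so the other controls fix them and \eqref{eq:product} remains valid.

It remains to differentiate. The controls only permute modes and change phases, so the counting behind \eqref{eq:growth} applies to mixed products of the $\cE_l$. The Taylor coefficients of $F$ of total degree $n$ are thus at most $C^{n+1}$. For a small constant $t_*\le T/D$, the function $F$ is within $C2^{-\ell}$ of its Taylor polynomial of degree $\ell$ in each variable on $[0,t_*]^p$. For a polynomial of degree $\ell$ on $[0,t_*]$, the derivative at zero is a combination of its values at the $\ell+1$ Chebyshev extremal points. The multipliers alternate in sign, so testing on the Chebyshev polynomial shows that their moduli sum to $2\ell^2/t_*$. Apply this rule in each variable. Errors $\nu'$ in the grid values give derivative error at most $C\ell^{2p}(\nu'+2^{-\ell})$. Take $\ell=\lceil C\log(2/\nu)\rceil$ and $\nu'=c\nu\ell^{-2p}$. Hoeffding's inequality and a union bound over the list and the grid give the sample count.
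\end{proof}

\subsection{Stable phase alignment}

The next lemma allows a different tolerance for each phase. This lets us avoid any lower bound on the nonzero pairing amplitudes. Its first step is the classical bound on minimal zero-sum sequences \cite{Lambert}, whose proof we include. Write $|a|_{\mathbb T}$ for the distance from $a$ to $2\pi\mathbb Z$.

\begin{lemma}[Alignment from short relations]\label{lem:align}
Let $w_1,\dots,w_s\in\{1,\dots,k\}$ be distinct, let $\beta\in\mathbb R^s$, and let $0<\delta_1\le\dots\le\delta_s$. Call $\mathbf n\in\mathbb Z^s$ a relation if $\mathbf n\cdot w=0$. Suppose $|\mathbf n\cdot\beta|_{\mathbb T}\le\delta_j$ for each $j$ and each relation with $\|\mathbf n\|_1\le D$ supported in $\{1,\dots,j\}$. Then some $\psi\in\mathbb R$ satisfies $|\beta_j-w_j\psi|_{\mathbb T}\le C\delta_j$ for all $j$.
\end{lemma}

\begin{proof}
The case $k=1$ is immediate, so let $k\ge2$. View a relation as a zero-sum multiset with $|\mathbf n_j|$ copies of $\operatorname{sgn}(\mathbf n_j)w_j$. It cannot contain both $k$ and $-k$. After a global sign change, its elements lie in $[1-k,k]$. Order them by taking a positive element whenever the partial sum is at most zero, and a negative element otherwise. All partial sums lie in $[2-k,k]$, which contains $2k-1$ integers. If there are more than $2k-1$ elements, two of the first $2k$ partial sums, starting with the empty sum, coincide. This splits off a relation of length at most $D$. Repeating, we find that every relation supported in $\{1,\dots,j\}$ obeys $|\mathbf n\cdot\beta|_{\mathbb T}\le\|\mathbf n\|_1\delta_j$.

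Start with $\psi=\beta_1/w_1$. Suppose the conclusion holds for the indices below $j$, and put $\beta'=\beta-\psi w$. Let $d=\gcd(w_1,\dots,w_{j-1})$ and $d'=d/\gcd(d,w_j)$. Then $d'w_j$ is an integer combination of $w_1,\dots,w_{j-1}$ with bounded coefficients. Relations take the same values on $\beta$ and $\beta'$, so $|d'\beta_j'|_{\mathbb T}\le C\delta_j$. Hence $\beta_j'$ is within $C\delta_j$ of a multiple of $2\pi/d'$. Adding multiples of $2\pi/d$ to $\psi$ preserves the earlier phases modulo $2\pi$ and shifts $\beta'_j$ through all multiples of $2\pi/d'$. One such shift completes the induction.
\end{proof}

\subsection{Optimal precision and identifiability}

\begin{theorem}[Learning under charge superselection]\label{thm:pairing}
Let $D=\max\{2,2k-1\}$.
\begin{enumerate}
\item[(i)] For $0<\eps\le\bar\alpha$, a number-conserving protocol learns $\mathfrak L$ to accuracy $\eps$ from
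\[
 N=\cO\!\left(\Bigl(\frac{\bar\alpha}\eps\Bigr)^{2D}\log^C\frac{2\bar\alpha}\eps+\Bigl(\frac{\bar\alpha}\eps\Bigr)^{4}\log^C\frac{m\bar\alpha}\eps\right)
\]
samples. It uses occupation states and readout, beam splitters, swaps, and phase shifts, with at most $D-1$ interruptions per sample.
\item[(ii)] Suppose some admissible set has $k$ modes, and let $0<\eps\le c\bar\alpha$. Every number-conserving protocol that learns $\mathfrak L$ to accuracy $\eps$ uses $\Omega((\bar\alpha/\eps)^{2D})$ samples. This remains true with any number of fresh idle external modes, counted in $\sN$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix~\ref{app:pairing}. For (i), it suffices to reach error $\cO(\eps)$. We apply Proposition~\ref{prop:products} four times and condition on all four successes. We use the elementary fact that an error $\nu$ in $\zeta\ne0$ changes its argument by at most $\pi\nu/|\zeta|$.

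First we find the amplitudes. For every entry $z_v$ of positive weight, estimate the balanced product $z_v\overline{z_v}$ to error $\eps^2/4$. Taking square roots gives $A_v\ge0$ with $|A_v-|z_v||\le\eps/2$. Output zero for entries with $A_v<\eps$. The retained entries satisfy $A_v/2\le|z_v|\le2A_v$.

Second, we compare phases within each weight. List the retained entries of that weight as $v_1,v_2,\dots$ in decreasing order of $A_v$, and call $v_1$ the leader. For $j\ge2$, estimate $z_{v_j}\overline{z_{v_{\lfloor j/2\rfloor}}}$ to error $\eps^2/\log m$. Each entry occurs in at most three products. The path from $v$ to its leader in this binary tree has $\cO(\log m)$ steps, along which the estimated amplitudes do not decrease. Adding the measured phases gives the phase of $z_v$ relative to its leader, with error at most $C\eps^2/A_v^2\le C\eps/A_v$.

Third, we align the at most $k$ leaders. Relabel them so that $A_1\ge\dots\ge A_s$, with weights $w_j$ and true arguments $\varphi_j$. Each nonzero relation $\mathbf n$ with $\|\mathbf n\|_1\le D$ defines a balanced product of leaders and their conjugates with argument $\mathbf n\cdot\varphi$. Estimate these boundedly many products to error $\eps^D$. If $j$ is the last index in the support of $\mathbf n$, the product has modulus at least $2^{-D}A_j\eps^{D-1}$. Its argument is therefore known to within $\pi2^D\eps/A_j$. Choose any $\widehat\varphi$ that reproduces all measured arguments within these tolerances. One exists because $\varphi$ does. Lemma~\ref{lem:align}, applied to $\widehat\varphi-\varphi$, gives a single $\psi$ such that
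\[
 |\widehat\varphi_j-\varphi_j-w_j\psi|_{\mathbb T}\le C\eps/A_j\qquad\text{for all }j.
\]
A leader has the largest estimated amplitude of its weight. Combining the first three steps therefore estimates $e^{iw\psi}z_v$ to error $\cO(\eps)$ for every entry of weight $w>0$. Conjugation gives the negative weights.

Finally, estimate to error $\eps/\log m$ all coordinates of $u$, and the responses $s_{xy}$ for which $x\ge2$ and $y=\lfloor x/2\rfloor$ are more than $r$ apart. For such pairs, $\omega_x-\omega_y=\ImPart s_{xy}$. For the remaining pairs $x,\lfloor x/2\rfloor$, the difference is a signed sum of at most $r$ edge coordinates. Summing along this binary tree gives every $\omega_x-\omega_1$ to error $\cO(\eps)$.

We have now estimated all entries of $\cL^{\psi/2,-\omega_1}$, and Lemma~\ref{lem:inversion} gives its coefficients. The third step accounts for the first term in $N$, and the other steps account for the second.
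\end{proof}

\begin{corollary}[Exact identifiability]\label{cor:ident}
Two generators $\cL,\cL'\in\mathfrak L$ have the same statistics in all number-conserving experiments if and only if $\cL'=\cL^{\phi,0}$ for some $\phi$, or $\cL$ is covariant and $\cL'=\cL^{0,\theta}$ for some $\theta$.
\end{corollary}

\begin{proof}
The rotations $\cU_\phi$ fix all allowed states and effects and commute with all allowed instruments. Hence $\phi$ is invisible. If $\cL$ is covariant, then $e^{t\cL^{0,\theta}}=e^{t\cL}\cU_{-\theta t}$ and the rotations can be moved to the input. Hence $\theta$ is invisible in that case.

Conversely, suppose the statistics agree. With probability at least $1/3$, the output of Theorem~\ref{thm:pairing} is then $\eps$-close to both gauge orbits. As $\eps$ is arbitrary, the orbits are at distance zero. This distance is attained, since the phases range over a compact set and the coefficient difference diverges with the relative chemical potential. Thus $\cL'=\cL^{\phi,\theta}$, and $\cL^{0,\theta}$ is indistinguishable from $\cL$.

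If $\cL$ is not covariant, it has an entry $z\ne0$ of weight $w\ne0$. Consider \eqref{eq:F} for the product $\bar zz$. The shift adds $i\theta\cN$ to $\cE_1$ and $\cE_2$, where $\cN=[\sN,\cdot\,]$. Since $X$ and $Y$ are neutral, $\partial_1^2\partial_2F(0)$ changes by
\[
 i\theta\,\langle X,\bar\cE_1\,\cN\,\bar\cE_2Y\rangle=\pm2i\theta w|z|^2 .
\]
Here we used \eqref{eq:product} and the fact that $\bar\cE_2Y$ has charge $2w$. Therefore $\theta=0$.
\end{proof}

\begin{remark}[Interruptions are needed]\label{rem:interrupt}
On four modes, let $H_\beta=e^{i\beta}|1111\rangle\langle0000|+|1110\rangle\langle1000|+\mathrm{h.c.}$ Split $U=e^{-itH_\beta}$ into components $U_q$ of charge $q\in\{0,\pm2,\pm4\}$. The parameter $\beta$ only multiplies $U_{\pm4}$ by phases. For $\rho$ and $O$ commuting with $\sN$, the expectation $\tr[OU\rho U^\dagger]=\sum_q\tr[OU_q\rho U_q^\dagger]$ is thus independent of $\beta$. Yet different values of $e^{i\beta}$ are not gauge equivalent, because a rotation that fixes the term of charge two also fixes the term of charge four.
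\end{remark}

\section{Discussion}

The two costs have different origins. The cover time comes from combining charge conservation with locality. With nonlocal beam splitters, the last step in the proof of Theorem~\ref{thm:pairing} learns covariant generators from $\eps^{-2}\operatorname{polylog}(m/\eps)$ samples on every graph considered here. The exponent $2D$ survives nonlocal control, because no phase information passes from one sample to the next.

Our results concern worst-case sample counts. We have not optimized the constants or the size threshold $m_0$, and we make no claim about the classical running time of the series estimator. Theorem~\ref{thm:pairing} fixes the precision exponent but leaves logarithmic gaps. Natural next steps are instance-dependent rates for strongly paired systems, and the tradeoff between samples and the lifetime of a quantum memory that could carry a phase reference.

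\appendix

\section{Sample lower bounds}

Both proofs simulate the entire quantum protocol from classical data and then bound the information in those data.

\subsection{Onsite potentials and the Gaussian free field}\label{app:cover}

\begin{proof}[Proof of Theorem~\ref{thm:cover}(ii)]
For $\mu\in\mathbb R^m$ with $\mu_o=0$, let
\[
 \cL_\mu(\rho)=\sum_x\Bigl(-i\mu_x[n_x,\rho]+n_x\rho n_x-\tfrac12\{n_x,\rho\}\Bigr).
\]
The term at $x$ has norm $(\mu_x^2+1/4)^{1/2}$, so $\cL_\mu\in\mathfrak L_{U(1)}$ whenever $\|\mu\|_\infty\le1/2$. Checking on words shows that
\[
 e^{t\cL_\mu}(\rho)=\E\,e^{-i\sum_x\vartheta_xn_x}\rho\,e^{i\sum_x\vartheta_xn_x},
\]
where $\vartheta$ is Gaussian with mean $t\mu$ and covariance $tI$.

Consider one sample, and let $\Pi$ be the orthogonal projection on $\mathbb R^m$ that subtracts the mean within each input block. The input commutes with the block particle numbers, so we may replace $\vartheta$ by $\Pi\vartheta$. Join each mode to a representative of its block by a path of length at most $R$. Each edge lies on at most $\cO_R(1)$ such paths. Cauchy--Schwarz then gives
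\[
 \|\Pi f\|_2^2\le C_R\|\nabla f\|_2^2\qquad(f\in\mathbb R^m),
\]
uniformly over the partition. For the free field, $\Var(a\cdot\eta)$ is the supremum of $(a\cdot f)^2/\|\nabla f\|_2^2$ over nonzero $f$ with $f_o=0$. For $a=\Pi a$, this is at most $C_R\|a\|_2^2$. Thus $\Pi\eta$ has covariance at most $C_R\Pi$.

Suppose we observe $\zeta=\mu+s\eta$, where $s^2=(C_RT)^{-1}$. For $t\le T$, the vector $t\Pi\zeta$ is Gaussian with mean $t\Pi\mu$ and covariance at most $t\Pi$. Adding independent Gaussian noise, whose law does not depend on $\mu$, produces exactly the law of $\Pi\vartheta$. One observation therefore simulates one sample, whatever blocks, input, time, and measurement were chosen. An adaptive protocol with $N$ samples is simulated from $N$ independent copies of $\zeta$. The Hamiltonian coefficient at $x$ is $\mu_x/2$. Subtracting the estimate at $o$ thus turns a successful output into $\widehat\mu$ with $\|\widehat\mu-\mu\|_\infty\le4\eps$.

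Let $\mathsf M$ be the median of $\|\eta\|_\infty$. The median and mean of a norm of a centered Gaussian vector agree up to universal factors \cite[Section~3.1]{LT}. By \eqref{eq:dlp}, $\mathsf M^2\ge c\,\tcov/m$. Draw $\mu$ as $\varsigma$ times an independent free field, with $\varsigma=8\eps/\mathsf M$. Markov's inequality gives $\Pr\{\|\mu\|_\infty>1/2\}\le C\eps<1/4$. Under this prior, $\|\widehat\mu-\mu\|_\infty\le4\eps$ must therefore hold with probability greater than $\frac23\cdot\frac34=\frac12$.

The posterior law of $\mu$ is a translate of the law of $\varsigma'\eta$, where $\varsigma'^{-2}=\varsigma^{-2}+N/s^2$. If $N\le s^2/\varsigma^2$, then $\varsigma'\ge\varsigma/\sqrt2$. By Anderson's inequality \cite{Anderson}, translating a symmetric convex set cannot increase its centered Gaussian measure. Every estimator then succeeds with probability at most
\[
 \Pr\{\varsigma'\|\eta\|_\infty\le4\eps\}\le\Pr\{\|\eta\|_\infty\le\mathsf M/\sqrt2\}\le\tfrac12 ,
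\]
a contradiction. Hence $N>s^2\mathsf M^2/(64\eps^2)=\Omega_R(\eps^{-2}\tcov/m)$.
\end{proof}

\subsection{Pairing jumps with random phases}\label{app:pairing}

\begin{proof}[Proof of Theorem~\ref{thm:pairing}(ii)]
Fix an admissible set $S$ with $k$ modes, and define the traceless unitaries
\[
 L_\psi=\cU_{\psi/2}\Bigl(\prod_{x\in S}(a_x+a_x^\dagger)\Bigr)=2^{-k/2}\sum_We^{iq(W)\psi/2}\,W .
\]
The sum is over the $2^k$ words on $S$ with letters $c_x$ or $c_x^\dagger$. Each $L_\psi$ has definite parity, and $L_{\psi+2\pi}=\pm L_\psi$. For a probability density $p$ with respect to the uniform measure on the circle, put
\[
 \cL_p(\rho)=\frac12\int_0^{2\pi}p(\psi)\bigl(L_\psi\rho L_\psi^\dagger-\rho\bigr)\frac{d\psi}{2\pi}.
\]
This generator has strength at most one and belongs to $\mathfrak L$. In the word basis, the entries of its matrix $G$ are $2^{-k-1}$ times Fourier coefficients of $p$, and every order from $-k$ to $k$ occurs. A rotation translates $p$, while a chemical potential leaves $G$ unchanged.

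Let $p_b=1+\kappa f_b$ for $b\in\{0,1\}$ and $0<\kappa\le1/4$, where
\[
 f_b(\psi)=\begin{cases}\cos k\psi+\cos\bigl((k-1)\psi+b\pi/k\bigr),&k\ge2,\\ b\cos\psi,&k=1.\end{cases}
\]
The function $f_1$ is not a translate of $f_0$. Indeed, for $k\ge2$, a translation that fixes the first cosine changes the second phase by a multiple of $2\pi/k$. By compactness, the gauge orbits of $\cL_{p_0}$ and $\cL_{p_1}$ are at entrywise distance at least $c\kappa$. With $\kappa=C\eps$, a learner distinguishes these two generators with probability at least $2/3$.

Evolution under $\cL_p$ can be realized by applying $L_{\psi_j}$ at the times of a Poisson process of rate $1/2$, with independent marks $\psi_j$ of density $p$. One such process on $[0,T]$, indexed by the elapsed evolution time, simulates a sample with all its interruptions. Adding a common angle to the marks conjugates every jump by the same rotation. The input, instruments, and effects commute with that rotation, also when external modes are included in $\sN$. The outcome law is therefore unchanged. We may consequently add an independent uniform angle to all marks of each sample, and simulate the protocol from $N$ independent shifted processes.

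The number $n$ of jumps and their times have the same law under both hypotheses. Given $n$, the shifted marks have density
\[
 F_b(\psi_1,\dots,\psi_n)=\sum_{I\subseteq[n]}\kappa^{|I|}\int_0^{2\pi}\prod_{j\in I}f_b(\psi_j+\psi)\,\frac{d\psi}{2\pi}.
\]
The terms with $|I|<D$ do not depend on $b$. This is clear for $k=1$. For $k\ge2$, expand the cosines into exponentials. A surviving monomial has net multiplicities $j_1,j_2$ with $j_1k+j_2(k-1)=0$, and depends on $b$ only through $e^{ij_2b\pi/k}$. Since $k$ and $k-1$ are coprime, $j_2\ne0$ forces $|j_2|\ge k$ and $|j_1|\ge k-1$. This requires $|I|\ge D$.

Using $|f_b|\le2$ and $p_0\ge1/2$, we obtain $|F_1-F_0|\le2^{n+1}(2\kappa)^D$ and $F_0\ge2^{-n}$. The $\chi^2$ divergence between the shifted processes is thus at most
\[
 4(2\kappa)^{2D}\,\E\,8^n=4e^{7T/2}(2\kappa)^{2D}.
\]
Relative entropy is bounded by $\chi^2$ divergence and is additive over the $N$ copies. Distinguishing the hypotheses requires total variation at least $1/3$. Pinsker's inequality therefore gives $N\ge c\kappa^{-2D}=\Omega(\eps^{-2D})$.
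\end{proof}

\end{document}
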